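# The $n^{-1/3}$ Rate of Two-Timescale Stochastic Approximation Is Minimax Optimal over a Lyapunov-Stable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first finite sample analysis of two-timescale Stochastic Approximation (SA) gave a rate approaching $n^{-1/3}$ and asked whether this is a real limit. For linear problems it is now known not to be. We show that it is a real limit for nonlinear problems in which each timescale has a smooth, possibly nonconvex, Lyapunov function of quadratic growth. Over this class, with unrestricted dimension and a sufficiently large fixed conditioning constant, the minimax mean squared error after $n$ noisy evaluations has order $\min\{\ell/n,\,n^{-2/3}\}$. Here $\ell\in[1,\infty]$ bounds the slope of the mean fields at the solution. The lower bound holds for every algorithm, on Lipschitz instances with bounded noise and dimension $O(\log n)$. The plain two-timescale recursion attains it. With $N$ timescales, the order becomes $\min\{\ell^{N-1}/n,\,n^{-2/(N+1)}\}$. Finally, for two timescales with a strongly convex slow Lyapunov function, a modified recursion attains order $1/n$ even when the fields are discontinuous.

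## 1 Introduction

Stochastic Approximation (SA) solves equations from noisy evaluations. In many Reinforcement Learning (RL) methods, the equation for one parameter involves the solution of a second equation. Two-timescale SA treats both at once: a fast iterate follows the inner solution while a slow iterate solves the outer problem.

Dalal et al. (2018) gave the first finite sample bound for such a scheme. For sparsely projected linear SA with stepsizes $n^{-\alpha}$ and $n^{-\beta}$, their bound is $n^{-\beta/2}+n^{-(\alpha-\beta)}$ up to a logarithm. The first term is the noise of the fast iterate, and the second is its lag behind a moving target. The best balance approaches $n^{-1/3}$, whereas a single timescale allows $n^{-1/2}$. They asked whether the loss belongs to the analysis or to the problem.

Their argument rests on stability of each timescale, a bounded effect of the tracking error, and a bound on the speed of the slow iterate. We formulate these properties for nonlinear SA and determine the best rate that any algorithm can guarantee under them. It is $n^{-1/3}$.

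### 1.1 Related Work

Almost sure convergence of two-timescale SA is due to Borkar (1997). Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006) proved central limit theorems. For linear problems, Dalal et al. (2020) and Kaledin et al. (2020) removed the lag term, so there the exponent $1/3$ came from the analysis.

In nonlinear problems the exponent has reappeared many times, usually as a mean squared error of $n^{-2/3}$ (Wang et al., 2017; Doan, 2023; Hong et al., 2023). Shen and Chen (2022) obtained $O(1/n)$ when the inner solution is smooth, and Chandak (2025) did so for Lipschitz contractive maps. For projected recursions, Singh et al. (2026) obtain exponents approaching $1/3$ under a Lyapunov condition and $1/2$ under Euclidean contraction.

The lower bounds we know in this literature concern particular recursions (Dalal et al., 2020; Kaledin et al., 2020; Han et al., 2024; Sarkar and Aggarwal, 2026). They do not exclude a better algorithm. Oracle lower bounds exist in bilevel optimization (Ji and Liang, 2023; Kwon et al., 2024), for other problem classes and error criteria.

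Our proofs borrow four ideas:

- Hiding a long path in a vector field goes back to Hirsch et al. (1989) and Vavasis (1993).
- Using noise to make every link of a chain expensive is due to Arjevani et al. (2023).
- Our upper bound uses the averaged noise sequence of Chandak (2025).
- Our modified recursion uses an anchor variable, as in elastic averaging (Zhang et al., 2015) and smoothed descent-ascent (Zhang et al., 2020).

### 1.2 Our Contributions

All results concern the class defined in Section 2. The lower bounds require its conditioning constant to be sufficiently large.

- We prove that no algorithm has worst-case mean squared error of smaller order than $\min\{\ell/n,n^{-2/3}\}$, once dimensions of order $\log n$ are allowed. To our knowledge, this is the first lower bound over all algorithms that exhibits the $n^{-1/3}$ rate of two-timescale SA.
- We match it, without logarithmic loss, by the plain recursion. For $\ell=\infty$, stepsize exponents $1$ and $2/3$ are optimal. These are the limiting exponents identified by Dalal et al. (2018).
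- We extend both bounds to $N$ timescales. For $\ell=\infty$, accuracy $\epsilon$ costs $\Theta(\epsilon^{-(N+1)})$ evaluations.
- For two timescales, we show that strong convexity of the slow Lyapunov function removes the barrier, with no continuity assumption on the fields.

## 2 Preliminaries

A two-timescale SA has the form

$$\theta_{n+1}=\theta_n+\alpha_n[h_1(\theta_n,w_n)+M^{(1)}_{n+1}],\qquad w_{n+1}=w_n+\beta_n[h_2(\theta_n,w_n)+M^{(2)}_{n+1}].$$

We allow $N\ge2$ components $x=(x^{(1)},\dots,x^{(N)})$, ordered from slowest to fastest, each in a Euclidean space:

$$x^{(k)}_{n+1}=x^{(k)}_n+\alpha^{(k)}_n[h_k(x_n)+M^{(k)}_{n+1}],\qquad x_0=0. \tag{1}$$

Write $x^{(<k)}$ for the components slower than $x^{(k)}$, and $\nabla_k$ for the gradient in $x^{(k)}$. Fix a conditioning constant $\kappa\ge1$ and a slope $\ell\in[1,\infty]$. Our assumptions are as follows.

**$\mathcal A_1$ (Targets).** There are $\kappa$-Lipschitz maps $\lambda_k(x^{(<k)})$, with $\lambda_1$ constant. The tracking errors $z^{(k)}(x):=x^{(k)}-\lambda_k(x^{(<k)})$ satisfy $\|z(0)\|\le\kappa$.

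**$\mathcal A_2$ (Stability).** There are functions $V_k(x^{(\le k)})$ with $\|z^{(k)}\|^2\le V_k\le\kappa\|z^{(k)}\|^2$. Both $\sqrt{V_k}$ and $\nabla_kV_k$ are $\kappa$-Lipschitz in $x^{(\le k)}$, and

$$\langle\nabla_kV_k,h_k\rangle\le-V_k+\kappa\sum_{j>k}\|z^{(j)}\|^2 .$$

**$\mathcal A_3$ (Speed).** The field $h=(h_1,\dots,h_N)$ is Borel, and $\|h\|\le\kappa\min\{1+\|z\|,\ \ell\|z\|\}$. The second entry is omitted when $\ell=\infty$.

**$\mathcal A_4$ (Noise).** An oracle call at $x$ returns $h(x)+M$. Given the past, $M$ has mean zero and second moment at most $\kappa(1+\|z(x)\|^2)$.

The solution $x^*$ is the unique point where $z=0$. Induction on $k$ gives $\|x-x^*\|\le C(\kappa,N)\|z(x)\|$.

Let $\mathcal P_N(\kappa,\ell)$ be the class of all such problems, in all finite dimensions. An *algorithm* makes $n$ adaptive oracle calls at arbitrary points and outputs $\hat x$. It may be randomized. It knows $\kappa$, $\ell$ and the dimensions, but not $\lambda_k$ or $V_k$. Our goal is to determine

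$$\mathfrak R_n:=\inf_{\text{algorithms}}\ \sup_{\mathcal P_N(\kappa,\ell)}\mathbb E\|\hat x-x^*\|^2 .$$

**Remark 1.** For $N=2$, write $\lambda=\lambda_2$, so that $z^{(1)}=\theta-\theta^*$ and $z^{(2)}=w-\lambda(\theta)$. The latter is the change of variables used by Dalal et al. (2018). Assumption $\mathcal A_2$ makes the fast ODE exponentially stable for each frozen $\theta$. It also makes the slow ODE input-to-state stable with respect to the tracking error, in the sense of Sontag (1989).

**Remark 2.** Either half of a two-timescale problem is easy alone. If $\lambda$ is known, ordinary SA along $w=\lambda(\theta)$ has mean squared error $O(1/n)$, uniformly in $\ell$. The same holds for estimating $\lambda(\theta)$ at a fixed $\theta$. Any slower rate is therefore due to the coupling.

## 3 Main Results

For $n\ge1$, define

$$K_n:=\min\{\ell,n^{1/(N+1)}\},\qquad \rho_n:=\frac{K_n^{N-1}}n=\min\Big\{\frac{\ell^{N-1}}n,\ n^{-2/(N+1)}\Big\}.$$

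### 3.1 A Lower Bound for Every Algorithm

**Theorem 1 (Lower Bound).** For each $N\ge2$ there are constants $\kappa_0,c,C>0$, depending only on $N$, with the following property. For every $\ell\in[1,\infty]$, every $n\ge1$ and every algorithm making $n$ calls, some problem in $\mathcal P_N(\kappa_0,\ell)$ satisfies

$$\Pr\big\{\|\hat x^{(1)}-x^{*(1)}\|^2\ge c\rho_n\big\}\ge\tfrac12 .$$

This problem has dimension at most $C\log(n+1)$, and its field $h$ is $CK_n$-Lipschitz. Its noise is bounded by $C$ and affects only the fastest component.

*Proof.* Section 4 gives an outline, and Appendix A gives the details.

### 3.2 Optimality of the Plain Recursion

**Theorem 2 (Upper Bound).** For all $N\ge2$ and $\kappa\ge1$ there are $B,n_0,C$, depending only on $N$ and $\kappa$, such that the following holds for every $\ell$. On every problem in $\mathcal P_N(\kappa,\ell)$, recursion (1) with

$$\alpha^{(k)}_n=\frac{8\,(BK_{n+n_0})^{k-1}}{n+n_0}$$

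satisfies $\mathbb E\|x_n-x^*\|^2\le C\rho_n$ for all $n\ge1$.

*Proof.* See Appendix B.

**Corollary 3 (Minimax Rate).** If $\kappa\ge\kappa_0$, then $\mathfrak R_n\asymp\rho_n$, with constants depending only on $N$ and $\kappa$. In particular, for two timescales,

$$\mathfrak R_n\asymp\begin{cases}n^{-2/3},& n\le\ell^3,\\ \ell/n,& n\ge\ell^3.\end{cases}$$

**Remark 3.** The corollary reconciles the exponents $1/3$ and $1/2$. When $\ell$ is finite, the error eventually decays as $n^{-1/2}$. In the worst case, however, no algorithm enters that regime before order $\ell^3$ calls. The stepsize ratio in Theorem 2 is $\alpha_n/\beta_n\asymp\max\{n^{-1/3},1/\ell\}$, so the timescales keep separating until the same point.

### 3.3 Strongly Convex Lyapunov Functions

Let $N=2$, and suppose in addition that

$$\langle\nabla V_1(\theta)-\nabla V_1(\theta'),\theta-\theta'\rangle\ge\|\theta-\theta'\|^2/\kappa\quad\text{for all }\theta,\theta'. \tag{2}$$

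We tie the slow iterate to an anchor $\bar\theta_n$ and let the fast iterate track $\lambda(\bar\theta_n)$. Starting from zero, set

$$\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_n[h_1(\theta_n,w_n)+M^{(1)}_{n+1}+\mu(\bar\theta_n-\theta_n)],\\
\bar\theta_{n+1}&=\bar\theta_n+\alpha_n\mu(\theta_n-\bar\theta_n),\\
w_{n+1}&=w_n+2\mu^2\alpha_n[h_2(\bar\theta_n,w_n)+M^{(2)}_{n+1}].
\end{aligned} \tag{3}$$

Each step uses two oracle calls and no knowledge of $V_1$.

**Theorem 4 (No Barrier under Strong Convexity).** Let $\mu=4\kappa^4$ and $\alpha_n=8/(n+n_0)$. There are $n_0$ and $C$, depending only on $\kappa$, such that on every problem in $\mathcal P_2(\kappa,\infty)$ satisfying (2),

$$\mathbb E\|(\bar\theta_n,w_n)-x^*\|^2\le C/n\qquad(n\ge1).$$

For $\kappa\ge4$, the order $1/n$ is minimax optimal over these problems.

*Proof.* See Appendix C.

## 4 Proof Outline of Theorem 1

Take $N=2$, and let $\epsilon$ be the accuracy that we wish to deny the algorithm.

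**A long path in a small ball.** We place a curve of length about $K\epsilon$ in a ball of radius $O(\epsilon)$. It crosses $K$ publicly known regions, which we call *cells*. Its position within each cell is random. We form $V_1$ by digging a narrow trench along the curve into the function $\|\theta\|^2$. Outside the trench, the flow leads to the origin, where the trench begins. Inside, it leads to $\theta^*$, which lies in the last cell. In dimension $C\log n$, guessing is very unlikely to find the trench, so an algorithm must follow it through every cell.

**A cost for each cell.** In cell $i$, the fast target $\lambda(\theta)$ contains a random vector of length $\epsilon$ belonging to that cell. The slow field is switched off unless $w$ is close to this vector. This is consistent with $\mathcal A_2$, since the squared tracking error is then comparable to $V_1$. Under noise of unit size, learning the vector takes order $\epsilon^{-2}$ calls. The total cost is thus of order $K\epsilon^{-2}$.

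**The number of cells.** Exponential stability requires the flow to traverse the curve in bounded time. This takes speed $K\epsilon$ and slope $K$. Assumption $\mathcal A_3$ therefore allows $K\asymp\min\{1/\epsilon,\ell\}$, which gives the cost $\min\{\epsilon^{-3},\ell\epsilon^{-2}\}$.

For $N>2$, the vector belonging to each cell is itself the solution of another hidden-path problem. Each added level multiplies the cost by $K$.

## 5 Applications to Two-Timescale Reinforcement Learning

Theorem 4 gives the optimal rate for strongly monotone problems with a nonsmooth penalty.

**Corollary 5.** Let $h_1$ and $h_2$ be $L$-Lipschitz. Let $-h_2(\theta,\cdot)$ be $q$-strongly monotone, with zero $\lambda(\theta)$, and let $F:=-h_1(\cdot,\lambda(\cdot))$ be $q$-strongly monotone. Suppose the noise is conditionally centered, with conditional second moment $O(1+\|\theta\|^2+\|w\|^2)$. Let $\Omega$ be convex and Lipschitz, with a Borel subgradient selection $\Omega'$, and let $\theta^*$ solve $0\in F(\theta)+\partial\Omega(\theta)$. Then, for large enough $\kappa$, recursion (3) applied to the fields $(h_1-\Omega')/q$ and $h_2/q$ has mean squared error $O(1/n)$.

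*Proof.* The map $\lambda$ is $L/q$-Lipschitz. Take $V_k=\|z^{(k)}\|^2$. Monotonicity of $\partial\Omega$ gives

$$\langle\nabla V_1,(h_1-\Omega')/q\rangle\le-2\|z^{(1)}\|^2+2(L/q)\|z^{(1)}\|\|z^{(2)}\|\le-V_1+(L/q)^2\|z^{(2)}\|^2 .$$

Also $\langle\nabla_2V_2,h_2/q\rangle\le-2V_2$. Both fields grow at most linearly, because $\Omega'$ is bounded. Hence $\mathcal A_1$–$\mathcal A_4$ and (2) hold with $\ell=\infty$. ∎

Consider GTD(0), GTD2 and TDC with independent samples, bounded rewards and bounded full-rank features. These satisfy the hypotheses on $h_1$, $h_2$ and the noise (Dalal et al., 2018, Section 5). The corollary thus covers their versions with penalty $\Omega(\theta)\propto\|\theta\|_1$, without projections. It also allows $\lambda$ to have kinks.

## 6 Discussion

Over the class of Section 2, the lag of the fast iterate corresponds to a real statistical cost. A slow trajectory can visit many places close to the solution, and the inner problem may have to be solved afresh at each. Stable linear problems have quadratic Lyapunov functions, so Theorem 4 excludes this obstruction for them.

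Theorem 1 is a worst-case result. Its instances depend on $n$, their dimension grows logarithmically, and their slow fields have slope of order $K_n$ in both arguments. It does not show that the bounds in Section 1.1 are tight under their own assumptions, or that a particular RL algorithm is limited to $n^{-1/3}$. We have not treated fixed dimension, merely convex $V_1$, or oracles that evaluate one Lipschitz sample at several points.

## Appendix A. Proof of Theorem 1

Positive constants $c,C$ may change from line to line. They are absolute in A.1–A.3 and may depend on $N$ afterwards. Write $\operatorname{cl}(t)=\min\{1,\max\{0,t\}\}$. Set

$$K=\lceil K_n\rceil,\qquad m=\lceil2^Nn/K^{N-1}\rceil,\qquad\epsilon=\frac1{40\sqrt m},\qquad d=\lceil C_*\log(n+1)\rceil,$$

where $C_*$ is a large constant depending on $N$. Since $K_n\le K\le2K_n$, $K_n^{N+1}\le n$ and $\rho_n\le1$, we have

$$K\le2\ell,\qquad K\epsilon\le1,\qquad\epsilon^2\ge c\rho_n. \tag{4}$$

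Let $\mathbb H=\{\pm d^{-1/2}\}^d$. For $u$ uniform on $\mathbb H$ and a fixed $y$, Hoeffding's inequality gives

$$\Pr\{\langle u,y\rangle>t\|y\|\}\le e^{-dt^2/2}. \tag{5}$$

### A.1 The Curve

By (5) and a union bound, we can fix $p_0,\dots,p_K\in\mathbb H$ with $|\langle p_i,p_j\rangle|\le1/4$ for $i\ne j$. These vectors are known to the algorithm. Let $u_0,\dots,u_K\in\mathbb H$ be arbitrary.

Let $\iota_i$ embed $\mathbb R^d$ as the first or second half of $\mathbb R^{2d}$, according to the parity of $i$. Fix a smooth $\varphi:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$ and $\pi/2$ near $1$. For $t\in[i-1,i]$ and $1\le i\le K$, put

$$\Gamma_u(t)=\cos\varphi(t-i+1)\,\iota_{i-1}u_{i-1}+\sin\varphi(t-i+1)\,\iota_iu_i .$$

This is a smooth path of unit vectors, constant near each integer. Define $\Gamma_p$ likewise, and let

$$P(t)=(\cos t,\sin t,\Gamma_p(t)),\qquad\omega(t)=(P(t),\Gamma_u(t))/\sqrt3\in\mathbb R^{4d+2}.$$

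Then $\|\omega\|=1$ and

$$\|P(t)-P(t')\|\ge\tfrac12\min\{|t-t'|,1\},\qquad\langle\omega(t),\omega(t')\rangle\ge-\tfrac56. \tag{6}$$

For $|t-t'|\le2$, the first bound follows from the first two coordinates. Otherwise $\Gamma_p(t)$ and $\Gamma_p(t')$ involve disjoint indices, so their inner product is at most $1/2$. The second bound holds because that inner product is always at least $-1/2$.

Let $\tau'$ be the convolution of $\mathbf 1_{[0,K]}$ with a fixed smooth probability density on $[0,1/2]$, and let $\tau(s)=\int_{-\infty}^s\tau'$. For $s\in\mathbb R$, define

$$a(s)=2+s-\Big(1-\frac1{2K}\Big)\tau(s),\qquad\gamma(s)=a(s)\,\omega(\tau(s)).$$

Note that $a'\ge1/(2K)$ and $a'+\tau'\ge1$. The curve has three pieces:

- Where $a\le2$, it is a unit-speed half-line through the origin, parallel to $\omega(0)$.
- Where $2<a<3$, it bends.
- Where $a\ge3$, it is a unit-speed ray parallel to $\omega(K)$.

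Its first three derivatives are bounded by $C$.

**Lemma 6 (Tubular Coordinates).** There is an absolute $r\in(0,1/20]$ with the following property. If $\theta$ is at distance less than $2r$ from the curve, then exactly one $s=s(\theta)$ satisfies

$$\|\theta-\gamma(s)\|<2r,\qquad\nu:=\theta-\gamma(s)\perp\gamma'(s).$$

The function $s(\cdot)$ is smooth, with first and second derivatives bounded by $C$ in operator norm. Moreover, $\nabla s$ is parallel to $\gamma'$, the quantity $J:=\langle\nabla s,\gamma'\rangle$ lies in $[0.9,1.1]$, and $\nabla\|\nu\|^2=2\nu$.

*Proof.* We first show that, for $s_1<s_2$,

$$\|\gamma(s_1)-\gamma(s_2)\|\ge c\min\{s_2-s_1,1\}. \tag{7}$$

Write $a_i=a(s_i)$ and $\omega_i=\omega(\tau(s_i))$. The squared distance equals $(a_2-a_1)^2+a_1a_2\|\omega_1-\omega_2\|^2$. If $a_1\ge1$, then (7) follows from (6) and $a'+\tau'\ge1$. If $a_2\le2$, both points are on the half-line. If $a_2>2$ and $|a_1|\le1$, their norms differ by at least $1$. If $a_2>2$ and $a_1<-1$, the squared distance is at least $|a_1|a_2/3$ by (6).

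By (7), $\|\gamma'\|\ge c$. For small $r$, (7) also shows that $\{s:\|\theta-\gamma(s)\|<2r\}$ has diameter at most $Cr$. On the convex hull of this set, $\frac12\|\theta-\gamma(s)\|^2$ has second derivative at least $\|\gamma'\|^2-Cr>0$. Its minimizer is therefore its only critical point there. The implicit function theorem gives

$$\nabla s=\frac{\gamma'}{\|\gamma'\|^2-\langle\nu,\gamma''\rangle},$$

and the remaining claims follow for small $r$. ∎

### A.2 A Lyapunov Function and a Field that Follow the Curve

Define the depth of the trench by

$$D(a)=\begin{cases}0,&a\le-1,\\(a+1)^2,&-1\le a\le1,\\2a^2+2,&1\le a\le4,\\50-4(a-6)^2,&4\le a\le6,\end{cases}\qquad D(a)=D(12-a)\ \text{ for }a\ge6 .$$

Then $D\ge0$ is supported on $[-1,13]$, $D'$ is Lipschitz, and $|D'|\le16$. Put $W(a)=a^2-D(a)$ and $a^\circ=4.8$. Checking each piece shows that $W'(a)$ has the sign of $a-a^\circ$, that $|W'(a)|\ge|a-a^\circ|/3$, and that $W(a^\circ)=-21.2$.

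Let $\theta^\circ=a^\circ\omega(K)$. Let $\chi=(1-\|\nu\|^2/r^2)_+^2$, extended by zero away from the curve. Let $\eta(a)=\operatorname{cl}(\min\{a-1,4-a\})$. With $a$ and $\gamma'$ evaluated at $s(\theta)$, define

$$V(\theta)=\|\theta\|^2+21.2-\chi D(a),\qquad g(\theta)=-\nabla V(\theta)+\eta(a)\,\chi\,(2\chi J-1)\,\gamma' .$$

If $\chi=0$ or $a\notin(-1,13)$, then $V=\|\theta\|^2+21.2$ and $g=-2\theta$. In particular, this holds for $\|\theta\|\ge14$.

**Lemma 7 (Global Stability).** The maps $\nabla V$, $\sqrt V$ and $g$ are $C$-Lipschitz, and $g(\theta^\circ)=0$. Furthermore,

$$c\|\theta-\theta^\circ\|^2\le V(\theta)\le C\|\theta-\theta^\circ\|^2,\qquad\langle\nabla V,g\rangle\le-cV/K .$$

*Proof.* By Lemma 6,

$$\nabla V=2\theta-\chi D'(a)\,a'\,\nabla s+4D(a)\sqrt\chi\,\nu/r^2. \tag{8}$$

Apart from $2\theta$, the terms of $\nabla V$ and $g$ are products of bounded factors with bounded local Lipschitz constants. They vanish where $\|\nu\|\ge r$. Hence both maps are globally $C$-Lipschitz.

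If $\chi>0$ and $a\ge3$, then $\|\theta\|^2=a^2+\|\nu\|^2$, so

$$V\ge W(a)-W(a^\circ)+\|\nu\|^2\ge\|\theta-\theta^\circ\|^2/6 .$$

Everywhere else $\chi D\le20$, so $V\ge\|\theta\|^2+1.2$. This proves the lower bound on $V$. Since $V(\theta^\circ)=0$, we get $\nabla V(\theta^\circ)=0=g(\theta^\circ)$. The upper bound on $V$ follows. So does $\|\nabla V\|\le C\sqrt V$, which makes $\sqrt V$ Lipschitz.

For $1\le a\le4$, we have $D'(a)=4a$. Also $\langle\theta,\gamma'\rangle=aa'$. Thus (8) gives $\langle\nabla V,\gamma'\rangle=2aa'(1-2\chi J)$ in this range, and everywhere

$$-\langle\nabla V,g\rangle=\|\nabla V\|^2+2\eta\chi\,aa'(2\chi J-1)^2. \tag{9}$$

Both terms are nonnegative. We bound their sum in three regions.

*Outside the trench* ($\chi=0$). The curve contains the origin, so $\|\theta\|\ge r$. Hence $\|\nabla V\|^2=4\|\theta\|^2\ge cV$.

*Along a straight piece* ($\chi>0$ and $a\notin(2,3)$). The component of (8) normal to the curve is $(2+4D\sqrt\chi/r^2)\nu$. The tangential component is $W'(a)+(1-\chi)D'(a)$. Therefore

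$$\|\nabla V\|\ge\max\big\{2\|\nu\|,\ |a-a^\circ|/3-32\|\nu\|/r\big\}\ge c(|a-a^\circ|+\|\nu\|)\ge c\|\theta-\theta^\circ\| .$$

On the initial half-line, the last step uses $|a-a^\circ|\ge2.8$. Again $\|\nabla V\|^2\ge cV$.

*Along the bent piece* ($\chi>0$ and $2<a<3$). Here $1\le\|\theta\|\le4$, $D\ge10$, $\eta=1$ and $V\le C$. It suffices to bound (9) below by $c/K$.

- By (8), $\|\nabla V-2\theta\|\le C\sqrt\chi$. So $\|\nabla V\|\ge1$ when $\chi\le\chi_0$, for an absolute $\chi_0>0$.
- If $1/4\le\chi\le3/4$, then $\|\nu\|\ge r/3$. The component of (8) along $\nu$ is at least $20/(3r)-8\ge1$.
- Otherwise $\chi>\chi_0$ and $|2\chi J-1|\ge1/3$. Since $a'\ge1/(2K)$, the second term of (9) is at least $c/K$. ∎

We now speed up the field near the origin. For a large absolute constant $C_0\ge1$, set

$$f(\theta)=C_0\big[1+K\operatorname{cl}(15-\|\theta\|)\big]g(\theta).$$

Then $f$ is $CK$-Lipschitz and equals $-2C_0\theta$ for $\|\theta\|\ge15$. Lemma 7, together with the explicit formulas for $\|\theta\|\ge14$, gives

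$$\langle\nabla V,f\rangle\le-V,\qquad\|f(\theta)\|\le C\min\{K\|\theta-\theta^\circ\|,\ K+\|\theta-\theta^\circ\|\}. \tag{10}$$

### A.3 What the Field Reveals

For $1\le i\le K$, define the cell

$$S_i=\big\{(aP(t)/\sqrt3,\ y):\ 2\le a\le13,\ t\in[i-1,i],\ \|y\|\le13\big\},$$

and the two cutoffs

$$\psi_i(\theta)=\operatorname{cl}\big(2-\operatorname{dist}(\theta,S_i)/r\big),\qquad\tilde\psi_i(\theta)=\operatorname{cl}\big(3-\operatorname{dist}(\theta,S_i)/r\big).$$

These do not depend on $u$. Both cutoffs vanish for $\|\theta\|\ge17$, and $\tilde\psi_i=1$ wherever $\psi_i>0$. By (6), $\operatorname{dist}(S_i,S_j)\ge1/\sqrt3>6r$ when $|i-j|\ge2$. Hence, at any point, at most one even and one odd index have $\tilde\psi_i>0$.

Let $\bar u_j=(0,\iota_ju_j)\in\mathbb R^{4d+2}$. We say that $\theta$ *points at* $u_j$ if $\langle\theta,\bar u_j\rangle>\|\theta\|/20$. This is unaffected by positive scaling of $\theta$.

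**Lemma 8 (Locality).** For $0\le k\le K$ there is a field $f^{[k]}$, determined by $u_0,\dots,u_k$, with the following property. We have $f^{[K]}=f$. For $k<K$, we have $f^{[k]}(\theta)=f(\theta)$ whenever $\psi_{k+1}(\theta)<1$ and $\theta$ points at none of $u_{k+1},\dots,u_K$.

*Proof.* Set $g^{[k]}(\theta)=g(\theta)$ if some $s$ with $\tau(s)\le k$ satisfies $\|\theta-\gamma(s)\|<r$ and $\theta-\gamma(s)\perp\gamma'(s)$. Otherwise set $g^{[k]}(\theta)=-2\theta$. By Lemma 6, such an $s$ equals $s(\theta)$. The condition and the value involve only $\gamma,\gamma',\gamma''$ at parameters with $\tau\le k$, and these are determined by $u_0,\dots,u_k$. Obtain $f^{[k]}$ from $g^{[k]}$ as $f$ was obtained from $g$.

Suppose $g^{[k]}(\theta)\ne g(\theta)$. Then $\|\nu\|<r$, $\tau(s(\theta))>k$ and $2<a<13$. If $\tau\le k+1$, then $\gamma(s(\theta))\in S_{k+1}$, so $\psi_{k+1}(\theta)=1$. If $\tau>k+1$, some $u_j$ with $j>k$ has coefficient at least $1/\sqrt2$ in $\Gamma_u(\tau)$. Then

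$$\langle\theta,\bar u_j\rangle\ge2/\sqrt6-r>3/4>\|\theta\|/20,$$

so $\theta$ points at $u_j$. ∎

### A.4 The Hard Problem

Consider the complete $K$-ary tree with $N$ levels. A node at level $k$ is a word $v\in\{1,\dots,K\}^{k-1}$, and its children are the words $vi$.

- Each internal node has its own vectors $u_0,\dots,u_K$, and hence its own $V_v$ and $f_v$. Its *center* is $c_v=\theta^\circ$, and its *key* is $u_K$.
- Each leaf has one vector $u\in\mathbb H$, which is both its center and its key. A point $y\in\mathbb R^d$ points at it if $\langle y,u\rangle>\|y\|/20$.

In both cases the key determines the center, and a direct computation gives

$$\|y-c_v\|<1/4\quad\Longrightarrow\quad y\text{ points at the key of }v. \tag{11}$$

The variable $x^{(k)}$ consists of blocks $x_b$, indexed by $b\in\{0,1\}^{k-1}$. Blocks have dimension $4d+2$ for $k<N$, and $d$ for $k=N$. Node $v$ is assigned to the block $b(v)=v\bmod2$, taken letter by letter. Define amplitudes recursively by

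$$A_\emptyset=\epsilon,\qquad A_{vi}=A_v\,\tilde\psi_i(x_{b(v)}/A_v),$$

with $A_{vi}=0$ if $A_v=0$. Call $v$ *active* if $A_v>0$. Each block has at most one active node. The amplitudes lie in $[0,\epsilon]$, depend only on slower components, and do not involve the vectors $u$.

For an internal node, define the factor that switches off its field:

$$G_v(\theta,y_0,y_1)=1-\max_{1\le i\le K}\ \psi_i(\theta)\operatorname{cl}\big(8\|y_{i\bmod2}-c_{vi}\|-1\big). \tag{12}$$

We specify the problem block by block. In the table, $v$ is the active node of block $b$, and $A=A_v$.

| Block | Target | Lyapunov term | Field |
|---|---|---|---|
| $k<N$, active | $Ac_v$ | $A^2V_v(x_b/A)$ | $Af_v(x_b/A)\,G_v(x_b/A,x_{b0}/A,x_{b1}/A)$ |
| $k<N$, none active | $0$ | $\lVert x_b\rVert^2$ | $-2C_0x_b$ |
| $k=N$, active | $Ac_v$ | $\lVert x_b-Ac_v\rVert^2$ | $Ac_v-x_b$ |
| $k=N$, none active | $0$ | $\lVert x_b\rVert^2$ | $-x_b$ |

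Let $V_k$ be a large constant times the sum of the Lyapunov terms at level $k$. The oracle returns every field exactly, except at active leaves. There it returns $(A/\epsilon)\xi-x_b$, where $\xi\in\mathbb H$ is a fresh vector with independent coordinates and mean $\epsilon c_v$.

**Lemma 9 (Membership in the Class).** For every choice of the vectors $u$, this problem lies in $\mathcal P_N(\kappa_0,\ell)$, where $\kappa_0$ depends only on $N$. Its field is $CK$-Lipschitz and its noise is bounded by $C$.

*Proof.* *Regularity.* Suppose $F$ is $L$-Lipschitz and its Jacobian satisfies $\|F(y)-F'(y)y\|\le L$ almost everywhere. Then $(A,x)\mapsto AF(x/A)$ has both partial derivatives bounded by $L$. It therefore extends to a $2L$-Lipschitz map on $A\ge0$.

This applies with $L=C$ to $\tilde\psi_i$, $\sqrt{V_v}$ and $\nabla V_v$, by their explicit forms outside a ball. It applies with $L=CK$ to $f_vG_v$. Indeed, that map is linear for $\|\theta\|\ge17$, and its derivative in $y_e$ vanishes for $\|y_e\|>6$. The four extensions at $A=0$ are $0$, $\|x_b\|$, $2x_b$ and $-2C_0x_b$, which are the values for a block with no active node.

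By induction on the level, the amplitudes are $C$-Lipschitz. Each block quantity is its inactive value plus a sum of Lipschitz corrections, one for each node. At most one correction is nonzero at any point, so summing them at most doubles the Lipschitz constant. Hence $\lambda_k$, $\sqrt{V_k}$ and $\nabla_kV_k$ are $C$-Lipschitz, and $h$ is $CK$-Lipschitz. Lemma 7 gives $V_k\asymp\|z^{(k)}\|^2$, and clearly $\|z(0)\|\le C$.

*Stability.* Consider an internal block with active node $v$. By (10), the derivative of its Lyapunov term along its field is at most

$$-A^2V_v+(1-G_v)A^2V_v .$$

Suppose $G_v<1$. Then some $i$ has $\psi_i(x_b/A)>0$ and $\|x_{b(vi)}-Ac_{vi}\|>A/8$. The first inequality gives $V_v\le C$ and $A_{vi}=A$. The second then says that block $b(vi)$ has tracking error above $A/8$. Consequently $(1-G_v)A^2V_v\le C\|z^{(k+1)}\|^2$. The other three kinds of block satisfy the decay inequality directly. Summing over blocks gives $\mathcal A_2$.

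*Speed and noise.* By (10), $\|h\|\le C\min\{K\|z\|,K\epsilon+\|z\|\}$. With (4), this gives $\mathcal A_3$. The noise is centered and has norm at most $2$ in each leaf block, which gives $\mathcal A_4$. ∎

### A.5 Completing the Proof

Draw all the vectors $u$ independently and uniformly from $\mathbb H$. For each leaf, draw its sequence of samples $\xi$ in advance. A call reads the next sample of every active leaf. We regard the algorithm's output as query number $n+1$.

Call a leaf *solved* once $m$ of its samples have been read. Call an internal node solved once all its children are solved. A leaf's vector is *disclosed* when the leaf is solved. The vector $u_j$ of an internal node is disclosed once children $1,\dots,j$ are solved; in particular, $u_0$ is disclosed from the start. Thus a node's key is disclosed exactly when the node is solved.

A call reads at most $2^{N-1}$ samples. So at most $2^{N-1}n/m\le K^{N-1}/2$ leaves are ever solved, and the root's key is never disclosed.

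We compare the true oracle with a *surrogate oracle*. The surrogate answers truthfully in leaf blocks and in blocks with no active node. At an active internal node, let $k$ be the largest index such that children $1,\dots,k$ were solved before the call. The surrogate replaces $f_v$ by $f_v^{[k]}$. It also replaces the factor $\operatorname{cl}(\cdot)$ in (12) by $1$ for every unsolved child.

Call a query *lucky* if, for some node $v$, its block $x_{b(v)}$ points at an undisclosed vector of $v$.

**The two oracles agree on every query that is not lucky.** By (11), the factors that were replaced by $1$ already equal $1$. So both oracles use the same $G_v$. If $k<K$ and $\psi_{k+1}(x_b/A)=1$, then $G_v=0$ because child $k+1$ is unsolved, and both return zero. Otherwise Lemma 8 applies.

**Lucky queries are unlikely against the surrogate.** Fix a vector $u$ of an internal node. No answer involves $u$ before it is disclosed, and disclosure times are determined by the queries. Hence the list of queries made while $u$ is undisclosed is independent of $u$. By (5), the probability that one of them points at $u$ is at most $(n+1)e^{-d/800}$.

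Now fix a leaf vector $u$. The corresponding list is a function of the leaf's first $m$ samples and of variables independent of that leaf. Condition on those variables. Let $\mathbb P$ be the joint law of $u$ and the $m$ samples. Let $\mathbb Q$ be the law under which the samples are instead uniform on $\mathbb H$ and independent of $u$. A coordinatewise computation gives

$$\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]=(1+\epsilon^2)^{md}\le e^{d/1600}.$$

By Cauchy–Schwarz and (5), the probability that a listed query points at $u$ is at most

$$\big(e^{d/1600}(n+1)e^{-d/800}\big)^{1/2}\le(n+1)e^{-d/3200}.$$

At most $NK^{N-1}\le Cn$ vectors are initially undisclosed. For large $C_*$, a union bound shows that, with probability at least $1/2$, no query is lucky.

On that event the true and surrogate runs coincide, and $\hat x^{(1)}$ does not point at the root's key. Since $x^{*(1)}=\epsilon c_\emptyset$, (11) gives $\|\hat x^{(1)}-x^{*(1)}\|\ge\epsilon/4$. By averaging, some fixed choice of the vectors $u$ makes this happen with probability at least $1/2$. Lemma 9 and (4) complete the proof. ∎

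## Appendix B. Proof of Theorem 2

Write $t=n+n_0$, $K=K_t$ and $\beta_n=\alpha_n^{(N)}=8B^{N-1}\rho_t$. Assume $B\ge1$ and $\beta_0\le1$. Until we choose $B$ and $n_0$, constants depend only on $\kappa$ and $N$.

The sequence $\beta_n$ is nonincreasing, while $t\alpha_n^{(k)}$ is nondecreasing and at least $8$. Either $K=\ell$ or $K^2\rho_t=1$. In both cases, $\mathcal A_3$ gives

$$\|h\|^2\le CK^2(\beta_n+\|z\|^2). \tag{13}$$

### B.1 Averaging the Noise of the Slower Components

For $j<N$, define

$$U^{(j)}_0=0,\qquad U^{(j)}_{n+1}=(1-\beta_n)U^{(j)}_n+\alpha^{(j)}_nM^{(j)}_{n+1},\qquad\tilde x_n^{(j)}=x_n^{(j)}-U_n^{(j)} .$$

Then $\tilde x^{(j)}_{n+1}-\tilde x^{(j)}_n=\alpha^{(j)}_nh_j(x_n)+\beta_nU^{(j)}_n$. Put

$$\tilde V_{k,n}=V_k(\tilde x_n^{(<k)},x_n^{(k)}),\qquad e_{k,n}=\mathbb E\tilde V_{k,n},\qquad Z_n=\mathbb E\|z(x_n)\|^2 .$$

Since $\sqrt{V_k}$ is Lipschitz,

$$\tfrac12\tilde V_{k,n}-\kappa^2\|U_n\|^2\le V_k(x_n^{(\le k)})\le2\tilde V_{k,n}+2\kappa^2\|U_n\|^2. \tag{14}$$

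Suppose that $1+Z_i\le\Sigma$ for all $i\le n$. Then

$$\mathbb E\|U^{(j)}_{i+1}\|^2\le(1-\beta_i)\mathbb E\|U^{(j)}_i\|^2+\kappa\Sigma(\alpha_i^{(j)})^2 .$$

The numbers $b_i=(\alpha^{(j)}_i)^2/\beta_i$ satisfy $b_{i+1}\ge(1-2/(i+n_0))b_i\ge(1-\beta_i/2)b_i$. Induction therefore gives

$$\mathbb E\|U_i^{(j)}\|^2\le2\kappa\Sigma(\alpha^{(j)}_i)^2/\beta_i\qquad(i\le n+1). \tag{15}$$

Let $T_n=\Sigma\beta_n+Z_n$. For $j<k$, we have $\alpha_n^{(j)}\le\alpha_n^{(k)}/(BK)$. Thus (13), (15) and Cauchy–Schwarz yield

$$\mathbb E\|U_n\|^2\le\frac{C\Sigma\beta_n}{(BK)^2},\qquad\mathbb E\big[\|U_n\|\|h(x_n)\|\big]\le\frac{CT_n}B,\qquad\mathbb E\|\tilde x_{n+1}^{(<k)}-\tilde x_n^{(<k)}\|^2\le\frac{C(\alpha_n^{(k)})^2T_n}{B^2}. \tag{16}$$

### B.2 A One-Step Bound

Fix $k$, and write $\alpha=\alpha_n^{(k)}$ and $\hat V=V_k(\tilde x_n^{(<k)},x_{n+1}^{(k)})$. Expand $\hat V$ to second order in $x^{(k)}$. Moving the point at which the gradient is evaluated to $x_n$ changes the first-order term by at most $\alpha\kappa\|U_n\|\|h(x_n)\|$. Hence $\mathcal A_2$–$\mathcal A_4$, (14) and (16) give

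$$\mathbb E\hat V\le(1-\alpha/2)e_{k,n}+C\alpha\Big[\sum_{j>k}e_{j,n}+\frac{T_n}B+\Sigma\beta_n\Big].$$

The Lipschitz property of $\sqrt{V_k}$ and Young's inequality give

$$\tilde V_{k,n+1}\le(1+\alpha/4)\hat V+(5\kappa^2/\alpha)\|\tilde x_{n+1}^{(<k)}-\tilde x_n^{(<k)}\|^2 .$$

By (14) and (15), for some $C_1=C_1(\kappa,N)\ge1$,

$$Z_i\le2\sum_je_{j,i}+C_1\Sigma\beta_i\qquad(i\le n+1). \tag{17}$$

Combining these estimates with (16), and enlarging $C_1$, we obtain

$$e_{k,n+1}\le(1-\alpha/4)e_{k,n}+C_1\alpha\Big[\sum_{j>k}e_{j,n}+\frac1B\sum_je_{j,n}+\Sigma\beta_n\Big]. \tag{18}$$

### B.3 Completing the Proof

Choose

$$Q=24NC_1,\qquad E_k=\kappa^3Q^{N-k},\qquad B=Q^N,\qquad\Sigma=2NE_1+2 .$$

Since $\rho_t\le t^{-2/(N+1)}$, we can choose $n_0$, independently of $\ell$, so that $C_1\Sigma\beta_0\le1/24$.

We claim that $e_{k,n}\le E_k\beta_n/\beta_0$ and $1+Z_n\le\Sigma$ for all $k$ and $n$. At $n=0$, this follows from $\mathcal A_1$ and $\mathcal A_2$. Suppose it holds up to $n$. After multiplication by $C_1$, each of the three bracketed terms in (18) is at most $E_k\beta_n/(24\beta_0)$. Therefore

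$$e_{k,n+1}\le(1-\alpha/8)\frac{E_k\beta_n}{\beta_0}\le\Big(1-\frac1t\Big)\frac{E_k\beta_n}{\beta_0}\le\frac{E_k\beta_{n+1}}{\beta_0}.$$

Then (17) gives $1+Z_{n+1}\le\Sigma$, which closes the induction.

Finally, $\beta_n/\beta_0=\rho_{n+n_0}/\rho_{n_0}\le n_0\rho_n$. By (17), $Z_n\le C\rho_n$, and the theorem follows from $\|x-x^*\|\le C\|z\|$. ∎

## Appendix C. Proof of Theorem 4

Constants here depend only on $\kappa$, and $\mathbb E_n$ denotes expectation given the first $n$ steps. Let

$$\Delta_n=\theta_n-\bar\theta_n,\qquad\Phi_n=V_1(\theta_n)+V_1(\bar\theta_n),\qquad\Psi_n=V_2(\bar\theta_n,w_n).$$

Assumptions $\mathcal A_1$ and $\mathcal A_2$ imply

$$\|\Delta_n\|^2\le2\Phi_n,\qquad\|w_n-\lambda(\theta_n)\|^2\le2\Psi_n+2\kappa^2\|\Delta_n\|^2,\qquad V_1(\theta_n)\ge\Phi_n/3-\kappa^2\|\Delta_n\|^2 .$$

By $\mathcal A_3$ and $\mathcal A_4$, all second-order terms below are thus bounded by $R_n:=C\alpha_n^2(1+\Phi_n+\Psi_n)$.

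By (2), the two terms of (3) that involve $\mu\Delta_n$ contribute at most $-4\kappa^3\alpha_n\|\Delta_n\|^2$ to the first-order change of $\Phi_n$. Together with $\mathcal A_2$ and the inequalities above, this gives

$$\mathbb E_n\Phi_{n+1}\le\Phi_n+\alpha_n\big[-\Phi_n/3+2\kappa\Psi_n-\kappa^3\|\Delta_n\|^2\big]+R_n .$$

For the fast iterate, $\mathbb E_nV_2(\bar\theta_n,w_{n+1})\le(1-2\mu^2\alpha_n)\Psi_n+R_n$. Moving the anchor changes $\sqrt{V_2}$ by at most $\kappa\mu\alpha_n\|\Delta_n\|$. Take $n_0$ so large that $2\mu^2\alpha_0\le1$. Young's inequality with parameter $\mu^2\alpha_n$ then yields

$$\mathbb E_n\Psi_{n+1}\le(1-\mu^2\alpha_n)\Psi_n+\kappa^2\alpha_n\|\Delta_n\|^2+CR_n .$$

Add the two bounds and use $\mu^2-2\kappa\ge1/3$. With $y_n=\mathbb E[\Phi_n+\Psi_n]$, we get

$$y_{n+1}\le(1-\alpha_n/3)y_n+C\alpha_n^2(1+y_n).$$

Enlarge $n_0$ so that $C\alpha_0\le1/12$. Then $y_{n+1}\le(1-2/t)y_n+C/t^2$, where $t=n+n_0$. Induction gives $y_n\le C/t$. The upper bound follows because $\|z(\bar\theta_n,w_n)\|^2\le\Phi_n+\Psi_n$.

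For optimality, take the scalar fields $h_1=\theta^*-\theta$ and $h_2=-w$, with $\theta^*=\pm1/(4\sqrt n)$. Let the oracle return $(\xi-\theta,-w)$, where $\xi\in\{-1,1\}$ has mean $\theta^*$. For $\kappa\ge4$, both problems satisfy $\mathcal A_1$–$\mathcal A_4$ and (2). The Kullback–Leibler divergence between the two laws of $n$ samples is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So on one of the two problems, any algorithm errs by at least $1/(4\sqrt n)$ with probability at least $1/4$. ∎
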